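# How Many Distinct Policies Does Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching cost charges a learner for every change of policy, including a return to a policy it has used before. We ask what happens when such rollbacks are free, so that only distinct deterministic policies are counted. For episodic MDPs with $S$ states, $A$ actions, horizon $H$ and unknown transitions, we give an efficient algorithm that runs forever, has $\widetilde O(\sqrt{H^3SAK})$ regret after every number $K$ of episodes, and deploys $O((HSA)^2)$ policies in its lifetime. Earlier polynomial bounds grow with $K$. The square is necessary for any anytime algorithm with $o(K^{2/3})$ regret, whereas $2HSA$ policies suffice at the rate $K^{2/3}$, up to logarithms. When $K$ is known in advance, we show that the optimal number of policies for $\sqrt K$ regret is $\Theta(HSA\min\{\log\log K,\ HS\log A\})$.

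## 1 Introduction

Much of the cost of deploying a policy is paid only once. A treatment protocol has to be approved, and a controller has to be tested and installed. After that, going back to it is cheap. The relevant resource is then the size of the *library* of policies that the learner ever runs.

The theory of limited adaptivity in reinforcement learning (RL) counts switches instead (Bai et al., 2019). Qiao, Yin, Min and Wang (2022) proved that $\Theta(HSA\log\log K)$ switches between deterministic policies are necessary and sufficient for $\sqrt K$ regret. Their hard instance, however, is a bandit with $O(HSA)$ arms, which the learner must cycle through repeatedly. It needs a library of only $O(HSA)$ policies. Their algorithm APEVE computes new policies in each stage, and the obvious bound that does not grow with $K$ is the number $A^{HS}$ of all policies.

**Question 1.1.** Can a learner keep $\sqrt K$ regret forever with a library of $\mathrm{poly}(H,S,A)$ deterministic policies? If so, how large must the library be?

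| Result | $K$ known? | Regret | Distinct policies |
|---|---|---|---|
| MVP (Z. Zhang et al., 2024) | yes | $\widetilde O(\sqrt{H^3SAK})$ | $O(HSA\log K)$ |
| APEVE (Qiao et al., 2022) | yes | $\widetilde O^*(\sqrt K)$ | $O(HSA\log\log K)$ |
| **Theorem 4.1** | no | $\widetilde O^*(\sqrt K)$ | at most $(HSA)^2$ |
| **Corollary 4.2** | no | $\widetilde O(\sqrt{H^3SAK})$ | $O((HSA)^2)$ |
| **Theorem 4.3** | no | if $o(K^{2/3})$ | $\Omega((HSA)^2)$ |
| **Theorem 4.4** | no | $\widetilde O^*(K^{2/3})$ | at most $2HSA$ |
| **Theorems 5.1, 5.2** | yes | $\widetilde O^*(\sqrt K)$ | $\Theta(HSA\min\{\log\log K,HS\log A\})$ |

*Table 1.* $\widetilde O$ hides polylogarithmic factors, and $\widetilde O^*$ also hides $\mathrm{poly}(H,S,A)$.

**Our contributions.**

- We answer Question 1.1 with Lazy Action Elimination (LAE), which never uses more than $(HSA)^2$ policies.
- We prove a phase transition. Up to logarithms in the regret, anytime regret $K^\alpha$ needs a lifetime library of $\Theta((HSA)^2)$ policies for every $\alpha\in[1/2,2/3)$, and of $\Theta(HSA)$ policies for every $\alpha\in[2/3,1)$.
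- For known $K$, we show that the $\Omega(HSA\log\log K)$ bound survives free rollbacks until it reaches $H^2S^2A\log A$, and that the cost stops growing there. Knowing $K$ thus saves a factor $\Theta(A/\log A)$ in the limit.

**When do rollbacks help?** Our bounds improve on counting switches only for very long runs. These are exponentially long if $K$ is unknown and doubly exponentially long if $K$ is known. Theorem 5.2 shows that this is unavoidable. For shorter runs, a learner must keep producing new policies at almost the rate at which it must switch.

**Related work.** The $\log\log K$ schedule comes from bandits (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019), where the library is simply the set of arms. Z. Zhang et al. (2022) obtain $O(H+\log\log K)$ batches using randomized policies. List replicability (B. Zhang et al., 2025) bounds the number of policies seen across runs at one fixed accuracy, without controlling regret. That paper also observes that taking the first action from nested action sets yields only $O(HSA)$ policies, which we use.

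Action elimination in MDPs goes back to Even-Dar et al. (2006) and was developed by Xu et al. (2021) and Wagenmaker et al. (2022). Exploration by policies that maximize reaching probabilities follows Jin et al. (2020). From Qiao et al. (2022) we borrow layerwise exploration with multiplicatively accurate kernels, and the embedding of $\Omega(HSA)$ arms in an MDP.

**A remark on technical novelty.** APEVE's set of surviving policies can shrink in every stage. We keep a product set, which can shrink fewer than $HSA$ times and costs only a factor $H$ in accuracy. The remaining difficulty is that rare transitions keep being discovered, and each discovery may change the best way to reach a state. We give a test under which a way of reaching a state remains good whatever is discovered later. The quadratic lower bound puts two bandits in series and forces the learner to try a constant fraction of all pairs of arms.

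## 2 Problem Setup

**Episodic reinforcement learning.** We use the model of Qiao et al. (2022), with $H,A\ge2$. A *node* $x=(h,s)$ is a state in layer $h\in[H]$, and a *triple* is $z=(x,a)$. There are $n=HSA$ triples. Each has a known reward $r(z)\in[0,1]$ and an unknown distribution $P(\cdot|z)$ over the next layer. Episodes start at a fixed node $x_1$. We write $Pf(z)=\sum_yP(y|z)f(y)$.

**Policies and values.** A policy maps nodes to actions, and $\Pi$ is the set of all $A^{HS}$ policies. The learner may choose among them at random. Let $d^\pi(x)$ and $d^\pi(z)$ be the probabilities that $\pi$ visits $x$ and $z$. The value functions $V^\pi,V^\star,Q^\star$ are as usual, and all value functions vanish in layer $H+1$.

**Regret and library size.** Let $\Delta(\pi)=V^\star(x_1)-V^\pi(x_1)$, and let $\pi_t$ be the policy of episode $t$. Then
$$\mathrm{Regret}(K)=\sum_{t\le K}\Delta(\pi_t),\qquad N_{\rm lib}(K)=|\{\pi_1,\dots,\pi_K\}|.$$
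An *anytime* algorithm runs forever without being given $K$. Its lifetime library size is $N_{\rm lib}(\infty)$.

**Menus.** A *menu* $\mathcal B$ assigns a nonempty action set $\mathcal B(x)$ to each node. Let $\Pi(\mathcal B)$ be the set of policies with $\pi(x)\in\mathcal B(x)$ for all $x$. The *default policy* of $\mathcal B$ takes the smallest allowed action everywhere. The full menu is $\mathcal B_0$.

## 3 Algorithms and Explanation

All our algorithms run in stages $k=0,1,\dots$. Stage $k$ uses $\iota=\iota_k=\log(6nS(k+1)^2/\delta)$, where $\delta$ is the failure probability. It contains one *slot* of $m$ episodes for each triple.

To *probe $z$ with $\pi$* is to run $\pi$ throughout the slot of $z$ and then overwrite the estimates for $z$, using that slot only. If $z$ was visited $N\ge1$ times, $\widehat P(\cdot|z)$ is the empirical distribution of its successors, and
$$c(z)=H\min\Big\{1,2\sqrt{S\iota/N}\Big\},\qquad \underline P(y|z)=\frac{\big(\widehat P(y|z)-3H\iota/N\big)_+}{1+1/(4H)}.$$
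If $N=0$, the estimates are *blank*: $\widehat P(\cdot|z)$ is uniform, $c(z)=H$ and $\underline P(\cdot|z)=0$. We write $\underline d^\pi$ for visiting probabilities computed from the substochastic kernel $\underline P$.

> **Algorithm 1: Lazy Action Elimination (LAE).** For $k=0,1,\dots$:
> 1. Run Explore$(\mathcal B_k,2^k)$.
> 2. Set $\mathcal B_{k+1}=$ Eliminate$(\mathcal B_k)$.
> 3. If $\mathcal B_{k+1}\neq\mathcal B_k$, forget all routes stored by Explore.

> **Algorithm 2: Explore$(\mathcal B,m)$.** Make all estimates blank and set $\tau=48H^2S^2\iota/m$. For each node $x$, in order of layers:
> 1. If $x$ has no route and $\max_{\pi\in\Pi(\mathcal B)}\underline d^\pi(x)\ge\tau$, store a maximizer as the *route* $\pi_x$.
> 2. For each action $a$, use the slot of $(x,a)$ as follows. If $x$ has a route and $a\in\mathcal B(x)$, probe $(x,a)$ with $\pi_x$ modified to play $a$ at $x$. Otherwise run the default policy of $\mathcal B$.

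> **Algorithm 3: Eliminate$(\mathcal B)$.** Going backwards through the layers, compute
> $$\overline Q=\min\{H,\ r+\widehat P\,\overline V+c\},\qquad \underline Q=\max\{0,\ r+\widehat P\,\underline V-c\},$$
> where $\overline V(x)$ and $\underline V(x)$ are the maxima of $\overline Q(x,\cdot)$ and $\underline Q(x,\cdot)$ over $\mathcal B(x)$. Return $\mathcal B'(x)=\{a\in\mathcal B(x):\overline Q(x,a)\ge\underline V(x)\}$.

We always have $0\le\underline Q\le\overline Q\le H$, so $\mathcal B'(x)$ is nonempty.

**Lazy exploration.** Initially there are no routes. A stored route is kept until the menu changes, even if later data reveal a better one. The threshold $\tau$ delays the choice until the known probability of reaching $x$ is comparable to the probability that the model has not accounted for.

## 4 Main Results of LAE

**Theorem 4.1 (Regret and library size).** On every run, LAE has $N_{\rm lib}(\infty)\le(HSA)^2$. With probability $1-\delta$, for all $K\ge2$,
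$$\mathrm{Regret}(K)=O\big(H^4S^2\sqrt{AK\bar\iota}+H^7S^5A\,\bar\iota\log K\big),\qquad \bar\iota=\log(n\log(2K)/\delta).$$

LAE makes $O(HSA\log K)$ switches, at times fixed in advance. Each maximization it performs is a dynamic program, so it runs in polynomial time. The polynomial in the regret can be traded for logarithms by using another algorithm at the start.

**Corollary 4.2 (Minimax regret).** An efficient anytime algorithm has $N_{\rm lib}(\infty)=O((HSA)^2)$ and, with probability $1-\delta$, $\mathrm{Regret}(K)=\widetilde O(\sqrt{H^3SAK})$ for all $K$.

**Optimal library size.** Like those of Qiao et al., our lower bounds need enough layers to reach all states. They assume
$$H\ge5,\qquad 3\le S\le A^D,\qquad D=\lfloor (H-1)/4\rfloor.\tag{1}$$
We say that an algorithm *guarantees $R$ at time $t$* if $\mathbb P[\mathrm{Regret}(t)>R]\le1/8$ on every MDP of the given size. Expected regret at most $R/8$ implies this.

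**Theorem 4.3 (Lower bound for anytime algorithms).** Assume (1). Suppose that an anytime algorithm guarantees $R(t)\ge1$ at each time $t$, and that $\liminf_{t\to\infty}R(t)/t^{2/3}=0$. Then $\mathbb E N_{\rm lib}(\infty)\ge(HSA/96)^2$ on some MDP.

Here $R$ may depend on $H,S,A$ in any way. The exponent $2/3$ cannot be raised.

**Theorem 4.4 (Linear library at exponent $2/3$).** An efficient anytime algorithm has $N_{\rm lib}(\infty)\le2HSA$ and, with probability $1-\delta$, $\mathrm{Regret}(K)=\widetilde O^*(K^{2/3})$ for all $K$.

Any sublinear regret requires $\Omega(HSA)$ policies. This is implicit in Qiao et al. (2022, Theorem 4.3), and Appendix E includes the short argument.

## 5 Learning with a Known Number of Episodes

When $K$ is known, a triple that is hard to reach can be measured accurately enough and then abandoned. For the other triples, any policy that reaches them often enough will do. We use this freedom to pick policies that survive many eliminations.

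> **Algorithm 4: Priority Action Elimination (PAE).** Let $\lambda_k=K^{(3/4)^k/2}$ and $m_k=\lceil K/\lambda_k\rceil$. Stop after $K$ episodes.
>
> *Stage 0.* Run Explore$(\mathcal B_0,m_0)$ and set $\mathcal B_1=$ Eliminate$(\mathcal B_0)$. Freeze $f^\pi(z)=\underline d^\pi(z)$. For each triple $z$, fix the order $\prec_z$ on $\Pi$ given by Lemma D.1.
>
> *Stage $k\ge1$.* For each $z$, let $G_k(z)=\{\pi\in\Pi(\mathcal B_k):f^\pi(z)\ge\lambda_k^{-1/2}\}$, and use a slot of $m_k$ episodes as follows.
> 1. If $G_k(z)\ne\emptyset$, probe $z$ with the $\prec_z$-first element of $G_k(z)$.
> 2. In the first four stages with $G_k(z)=\emptyset$, probe $z$ with a maximizer of $f^\pi(z)$ over $\Pi(\mathcal B_k)$.
> 3. In later stages, keep the estimates for $z$ and run the default policy of $\mathcal B_k$.
>
> Then set $\mathcal B_{k+1}=$ Eliminate$(\mathcal B_k)$.

**Theorem 5.1.** Let $K\ge4$. On every run, PAE makes $O(HSA\log\log K)$ switches and uses at most $9H^2S^2A\log_2A$ distinct policies. With probability $1-\delta$, its regret is $\widetilde O^*(\sqrt K)$.

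Like APEVE, PAE is not computationally efficient. Its library size is optimal.

**Theorem 5.2 (Lower bound at a finite time).** Assume (1). Let $K\ge2$, $\Gamma\ge1$ and $B=DS\lfloor\log_2A\rfloor$.

(a) If an algorithm guarantees $\Gamma\sqrt K$ at time $K$, then on some MDP
$$\mathbb EN_{\rm lib}(K)\ge\frac{HSA}{384}\min\Big\{B-1,\ \Big\lfloor\log_8\frac{\log K}{\log(64S\Gamma^2)}\Big\rfloor\Big\}.$$

(b) If it guarantees $\Gamma\sqrt t$ at every time $t\le K$, the second term of the minimum can be replaced by $\big\lfloor\log K/(2\log\lceil2^{11}S\Gamma^3\rceil)\big\rfloor$.

Suppose $\Gamma=\mathrm{poly}(H,S,A,\log K)$, $K$ exceeds a large constant, and $\log K\ge\log^2(HSA)$. Then (a) is $\Omega(HSA\min\{\log\log K,HS\log A\})$, which matches Theorem 5.1.

## 6 Proof Overview

This section derives Theorem 4.1 from two lemmas that are proved in Appendix B. Both hold on an event $\mathcal E$ of probability $1-\delta$, defined in Appendix A. We measure the uncertainty of the current estimates by
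$$U(\mathcal B)=\max_{\pi\in\Pi(\mathcal B)}\sum_zd^\pi(z)c(z).$$

### 6.1 A route stays good forever

**Lemma 6.1.** Consider successive calls of Explore with one menu $\mathcal B$, starting with no routes. Let $w(x)=\max_{\pi\in\Pi(\mathcal B)}d^\pi(x)$. On $\mathcal E$, every route satisfies $d^{\pi_x}(x)\ge w(x)/(3HS)$. Moreover, after each call,
$$\underline d^\pi(x)\le d^\pi(x)\le3\underline d^\pi(x)+3HS\tau\qquad\text{for all }x\text{ and }\pi\in\Pi(\mathcal B),\tag{2}$$
$$U(\mathcal B)\le6\sqrt{H^5S^3\iota/m}+144H^5S^4\iota/m.\tag{3}$$

### 6.2 Every combination of surviving actions is good

Call a menu *safe* if at every node $x$ it contains an action with $Q^\star(x,a)=V^\star(x)$.

**Lemma 6.2.** On $\mathcal E$, if $\mathcal B$ is safe, then $\mathcal B'=$ Eliminate$(\mathcal B)$ is safe, and $\Delta(\pi)\le6H\,U(\mathcal B)$ for all $\pi\in\Pi(\mathcal B')$.

### 6.3 Proof of Theorem 4.1

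The menus are nested and keep an action at every node, so at most $n-HS+1\le n-1$ of them occur. Each menu contributes its default policy and at most one probing policy per triple. Hence $N_{\rm lib}(\infty)\le(n-1)(n+1)<n^2$.

Stage 0 has regret at most $Hn$. Stage $k\ge1$ has $n2^k$ episodes and uses only policies in $\Pi(\mathcal B_k)$. By Lemma 6.2 and (3) with $m=2^{k-1}$, its regret is
$$O\big(nH\sqrt{2^kH^5S^3\iota_k}+nH^6S^4\iota_k\big).$$
If this stage starts within the first $K$ episodes, then $2^k\le2K/n$ and $\iota_k=O(\bar\iota)$. Summing over these stages proves the theorem. ∎

## 7 Conclusion and Future Works

A learner with $\sqrt K$ regret must keep switching, but it can stop creating policies. It needs $\Theta((HSA)^2)$ of them to run forever, and $\Theta(H^2S^2A\log A)$ for arbitrarily long runs of known length. We leave open whether the second bound can be attained in polynomial time, and what the optimal library size is for randomized policies.

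## A Technical lemmas

Consider a probe of $z$ with $\pi$, and put $p=d^\pi(z)$. Given the past, $N\sim\mathrm{Bin}(m,p)$. Given also $N$, the observed successors are i.i.d. from $P(\cdot|z)$. Let $\mathcal E$ be the event that in every probe:

- $N\ge mp/2$ if $mp\ge8\iota$;
- $|\widehat P(y|z)-P(y|z)|\le\sqrt{2P(y|z)\iota/N}+\iota/N$ for all $y$, if $N\ge1$.

By the Chernoff and Bernstein inequalities, a probe fails with probability at most $(2S+1)e^{-\iota}$. A stage has at most $n$ probes, so $\mathbb P[\mathcal E^c]\le\sum_{k\ge0}\delta/(2(k+1)^2)<\delta$.

Let $\rho=1+1/H$, and define the *leak* $\ell(z)=\sum_y(P(y|z)-\rho\underline P(y|z))_+\le1$.

**Lemma A.1.** On $\mathcal E$, all estimates satisfy $\underline P\le P$, and $|(\widehat P-P)f(z)|\le c(z)$ for every $f$ with values in $[0,H]$. After a probe with $p>0$,
$$c(z)\le3H\sqrt{S\iota/(mp)},\qquad \ell(z)\le16HS\iota/(mp).\tag{4}$$

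*Proof.* The first two claims are trivial for blank estimates. For $N\ge1$, Cauchy–Schwarz bounds the total variation distance between $\widehat P(\cdot|z)$ and $P(\cdot|z)$ by $\frac12(\sqrt{2S\iota/N}+S\iota/N)$. This distance is also at most 1, so it is at most $c(z)/H$.

By AM–GM, $|\widehat P-P|\le P/(4H)+3H\iota/N$ entrywise. This gives $\underline P\le P$ and
$$\big(1-\tfrac1{4H}\big)P\le\big(1+\tfrac1{4H}\big)\underline P+6H\iota/N.$$
Hence $P\le\rho\underline P+8H\iota/N$ and $\ell(z)\le8HS\iota/N$. If $mp\ge8\iota$, then (4) follows from $N\ge mp/2$. Otherwise its right-hand sides exceed $H$ and $1$ respectively. ∎

**Lemma A.2.** For every policy $\pi$ and node $x$ in layer $h$,
$$d^\pi(x)\le3\underline d^\pi(x)+3\sum_{y\text{ in layers}<h}\underline d^\pi(y)\,\ell(y,\pi(y)).$$

*Proof.* Let $P_i,\underline P_i$ be the transition matrices of $\pi$ in layer $i$. Telescoping gives
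$$P_1\cdots P_{h-1}=\rho^{h-1}\underline P_1\cdots\underline P_{h-1}+\sum_{i<h}\rho^{i-1}\underline P_1\cdots\underline P_{i-1}(P_i-\rho\underline P_i)P_{i+1}\cdots P_{h-1}.$$
Take the $(x_1,x)$ entry. Use $\rho^H\le3$ and the fact that the entries of $P_{i+1}\cdots P_{h-1}$ lie in $[0,1]$. ∎

## B Proof of lemmas regarding Explore and Eliminate

**Proof of Lemma 6.1.** We use induction over calls, and over layers within a call. Suppose that all routes stored so far have the claimed property and that a node $x$ in layer $h$ is being examined. Fix $\pi\in\Pi(\mathcal B)$ and a node $y$ in an earlier layer.

If $y$ has no route, then $\underline d^\pi(y)<\tau$, because the estimates that determine $\underline d^\pi(y)$ have not changed since $y$ was examined. If $y$ has a route, then $(y,\pi(y))$ was probed in this call with $p\ge w(y)/(3HS)$. So (4) gives $\ell(y,\pi(y))\le\tau/w(y)$, while $\underline d^\pi(y)\le d^\pi(y)\le w(y)$.

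In both cases $\underline d^\pi(y)\ell(y,\pi(y))\le\tau$. By Lemma A.2,
$$d^\pi(x)\le3\underline d^\pi(x)+3(H-1)S\tau.$$
Together with $\underline P\le P$, this proves (2). If $x$ now receives a route, then $\underline d^{\pi_x}(x)\ge\max\{\tau,\underline d^\pi(x)\}$. Hence $d^\pi(x)\le3HS\,\underline d^{\pi_x}(x)\le3HS\,d^{\pi_x}(x)$, which completes the induction.

For (3), fix $\pi\in\Pi(\mathcal B)$. By (4), a node with a route contributes
$$d^\pi(x)c(x,\pi(x))\le3\sqrt3\,\sqrt{H^3S^2\iota\,d^\pi(x)/m},$$
and $\sum_x\sqrt{d^\pi(x)}\le H\sqrt S$. A node without a route has $\underline d^\pi(x)<\tau$, so the first display gives $d^\pi(x)\le3HS\tau$. Such nodes contribute at most $3H^3S^2\tau=144H^5S^4\iota/m$ in total. ∎

**Proof of Lemma 6.2.** Backward induction, using Lemma A.1 and the safety of $\mathcal B$, gives $\underline Q\le Q^\star\le\overline Q$ and $\underline V\le V^\star\le\overline V$. So optimal actions survive.

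Define $W(x)=\max_{a\in\mathcal B(x)}[c(x,a)+PW(x,a)]$, with $W=0$ in layer $H+1$. Then $W(x_1)=U(\mathcal B)$. Since $\overline V-\underline V$ takes values in $[0,H]$,
$$\overline Q-\underline Q\le2c+\widehat P(\overline V-\underline V)\le3c+P(\overline V-\underline V).$$
By backward induction, $(\overline Q-\underline Q)(x,a)\le3W(x)$ for $a\in\mathcal B(x)$, and $(\overline V-\underline V)(x)\le3W(x)$. A surviving action has $\overline Q(x,a)\ge\underline V(x)$, so
$$V^\star(x)-Q^\star(x,a)\le(\overline V-\underline V)(x)+(\overline Q-\underline Q)(x,a)\le6W(x).$$
Let $x_h$ be the node that $\pi\in\Pi(\mathcal B')$ visits in layer $h$. Since $W(x)\ge PW(x,\pi(x))$, we have $\mathbb E_\pi W(x_h)\le W(x_1)$. Therefore
$$\Delta(\pi)=\sum_h\mathbb E_\pi\big[V^\star(x_h)-Q^\star(x_h,\pi(x_h))\big]\le6H\,U(\mathcal B).\qquad∎$$

## C Proof of Corollary 4.2 and Theorem 4.4

**Corollary 4.2.** With probability $1-\delta$, the algorithm MVP has regret $O(\sqrt{H^3SAK\log^5(nK/\delta)})$ over a given number $K$ of episodes (Z. Zhang et al., 2024, Theorem 1). It recomputes its deterministic policy only when the visit count of a triple reaches a power of two, so it uses $O(n\log 2K)$ policies.

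Let $J=\lceil\sqrt n\rceil$. Run MVP afresh on blocks of $2^j$ episodes for $j=0,\dots,J-1$, each with failure probability $\delta/(2J)$. Then run LAE with failure probability $\delta/2$. The library has size $O(nJ^2+n^2)=O(n^2)$.

The blocks started by time $K$ contribute regret $\widetilde O(\sqrt{H^3SAK})$. LAE has started only if $K\ge2^J$. In that case $n\le\log_2^2K$, and the bound of Theorem 4.1 is $\widetilde O(\sqrt K)$. ∎

**Theorem 4.4.** In stage $k$, run Explore$(\mathcal B_0,4^k)$, never forgetting routes. Set $\mathcal B_{k+1}=$ Eliminate$(\mathcal B_k)$, and run the default policy of $\mathcal B_{k+1}$ for $8^k$ further episodes. This uses at most $n$ probing policies and $n$ default policies in total.

By (3), $U(\mathcal B_k)\le U(\mathcal B_0)=\widetilde O^*(2^{-k})$ in stage $k$. By Lemma 6.2, the stage has regret at most $Hn4^k+8^k\widetilde O^*(2^{-k})=\widetilde O^*(4^k)$. Stage $k\ge1$ starts only if $8^{k-1}\le K$, so the total is $\widetilde O^*(K^{2/3})$. ∎

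## D Proof of Theorem 5.1

A randomly chosen element of a shrinking set needs to be replaced only logarithmically often. This idea is familiar from randomized paging (Fiat et al., 1991). Our sets depend on the learner's choices, so we need orders that work for all sequences at once.

**Lemma D.1.** For any numbers $f^\pi(z)$, there are total orders $\prec_z$ on $\Pi$ with the following property. Take any decreasing menus $\mathcal B_k$ and nondecreasing thresholds $\theta_k$. Then at most $6n\log_2|\Pi|$ pairs $(z,\pi)$ are such that, for some $k$, $\pi$ is the $\prec_z$-first element of $\{\pi'\in\Pi(\mathcal B_k):f^{\pi'}(z)\ge\theta_k\}$.

*Proof.* Let $L=|\Pi|\ge n$. Let $\Theta$ be the set of values of $f$, so $|\Theta|\le L^2$. A *chain* is a sequence of pairs $(Z,\theta)$ that goes from (all triples, $\min\Theta$) to $(\emptyset,\max\Theta)$. Each step deletes one triple from $Z$ or raises $\theta$ to the next element of $\Theta$.

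A chain is determined by the order of the deletions and the threshold at each deletion. So there are at most $n!\,|\Theta|^n\le L^{3n}$ chains. Given a sequence $(\mathcal B_k,\theta_k)$, discard the terms with $\theta_k>\max\Theta$, whose sets are empty, and round the other thresholds up to $\Theta$. This changes no set, and the resulting sequence lies in a chain.

Draw the orders independently and uniformly, and fix a chain. For each $z$, the sets $\{\pi:\pi\text{ uses only triples in }Z,\ f^\pi(z)\ge\theta\}$ are nested along the chain. List $\Pi$ so that they are initial segments. The $\prec_z$-first element of an initial segment is a record, meaning that it precedes in $\prec_z$ all earlier elements of the list.

In a random order, the $i$-th element is a record with probability $1/i$, independently over $i$. So the number $X_z$ of records satisfies
$$\mathbb E\,2^{X_z}=\prod_{i\le L}(1+1/i)=L+1\le L^2.$$
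By independence and Markov's inequality, $\mathbb P[\sum_zX_z\ge6n\log_2L]\le L^{-4n}$. A union bound over the chains leaves positive probability that the orders work for all of them. ∎

**Switches and library.** PAE ends no later than the first stage with $\lambda_k\le2$. Hence it has $O(\log\log K)$ stages of $n$ slots. Stage 0 uses at most $n$ policies, there are at most $n$ default policies, and rule 2 uses at most $4n$. By Lemma D.1, rule 1 uses at most $6nHS\log_2A$. The sum is at most $9nHS\log_2A$.

**Regret.** Work on $\mathcal E$. Let $u_k(z)=\max_{\pi\in\Pi(\mathcal B_k)}f^\pi(z)$, which is nonincreasing in $k$. By (2), $f^\pi(z)\le d^\pi(z)\le3f^\pi(z)+\xi$ for all $\pi$ and $z$, with $\xi=\widetilde O^*(K^{-1/2})$. Put $\kappa=3H\sqrt{S\iota_k/K}$. We claim that after the slots of stage $k\ge1$,
$$u_k(z)c(z)\le\kappa\lambda_{k+1}\qquad\text{for all }z.$$
This is trivial if $u_k(z)=0$. Otherwise apply (4) to the latest probe of $z$, according to the rule used in stage $k$.

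1. Here $p\ge\lambda_k^{-1/2}$, so $c(z)\le\kappa\lambda_k^{3/4}=\kappa\lambda_{k+1}$.
2. Here $p\ge u_k(z)$ and $u_k(z)<\lambda_k^{-1/2}$, so $u_k(z)c(z)\le\kappa\sqrt{u_k(z)\lambda_k}\le\kappa\lambda_k^{1/4}$.
3. Let $j$ be the first stage with $G_j(z)=\emptyset$. The sets $G_k(z)$ decrease, so the latest probe was in stage $j+3$. As in case 2, $u_k(z)c(z)\le\kappa\sqrt{u_{j+3}(z)\lambda_{j+3}}$. This is at most $\kappa$, because $u_{j+3}(z)<\lambda_j^{-1/2}$ and $\lambda_{j+3}=\lambda_j^{27/64}$.

Thus $U(\mathcal B_k)\le n(3\kappa\lambda_{k+1}+H\xi)=\widetilde O^*(\lambda_{k+1}/\sqrt K)$. For $k=0$, (3) gives the stronger bound $\widetilde O^*(K^{-1/4})$. Stage $k+1$ has at most $2nK/\lambda_{k+1}$ episodes, so by Lemma 6.2 its regret is $\widetilde O^*(\sqrt K)$. Stage 0 has regret at most $2Hn\sqrt K$. Summing over the stages finishes the proof. ∎

## E Proof of lower bounds (Theorems 4.3 and 5.2)

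### E.1 Selectors and forced deployments

A *selector* is a variant of the tree construction of Qiao et al. It occupies $2D$ layers. Its states are "win", "lose" and the working states $0,\dots,S-3$. The actions are $0,\dots,A-1$.

In the first $D$ layers, action $a$ takes working state $s$ to $(As+a)\bmod(S-2)$, starting from the root $s=0$. By (1), every working state can be reached in this way. In the next $D$ layers, action 0 preserves the working state, and each other action at a working state is an *exit*. In the last layer, action 0 is an exit too.

Each exit leads to "win" with its own success probability, and otherwise to "lose". These two states persist into the layer that follows the selector. Every policy determines exactly one exit, and the number of exits is
$$M=(S-2)\big(D(A-1)+1\big)\ge\max\{2,\ n/48\}.$$
All rewards not specified below are zero.

**Lemma E.1.** Let $\mathcal M,\mathcal M'$ differ only in one exit $z$, which succeeds with probability $1/2$ in $\mathcal M$ and $1/2+\eta$ in $\mathcal M'$. Let $\Delta,d^\pi$ refer to $\mathcal M$, and $\Delta'$ to $\mathcal M'$. Suppose that an algorithm guarantees $R$ at time $t$. Let $G\subseteq\Pi$ and $\gamma\in(0,\infty]$ satisfy:

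1. $\Delta'(\pi)>R/t$ for all $\pi\notin G$;
2. $d^\pi(z)\le\Delta(\pi)/\gamma+1/t$ for all $\pi\notin G$;
3. $\eta^2(R/\gamma+1)\le1/32$.

Then, in $\mathcal M$, the algorithm deploys a policy from $G$ by time $t$ with probability at least $1/2$.

*Proof.* Let $\nu$ be the largest integer in $[0,t]$ such that $\pi_1,\dots,\pi_\nu\notin G$ and $\sum_{u\le\nu}\Delta(\pi_u)\le R$. Whether $\nu\ge u$ is decided before episode $u$ is played. Consider the transcript made of the algorithm's random seed and the first $\nu$ episodes. It determines $\nu$. By the chain rule, the KL divergence from its law in $\mathcal M$ to its law in $\mathcal M'$ is
$$\mathrm{kl}\big(\tfrac12,\tfrac12+\eta\big)\;\mathbb E_{\mathcal M}\sum_{u\le\nu}d^{\pi_u}(z)\le4\eta^2(R/\gamma+1)\le\tfrac18.$$
In $\mathcal M'$, the event $\nu=t$ forces regret above $R$, so it has probability at most $1/8$. By Pinsker's inequality, it has probability at most $3/8$ in $\mathcal M$. If $G$ is avoided until time $t$ in $\mathcal M$, then either $\nu=t$ or the regret exceeds $R$. This has probability at most $3/8+1/8$. ∎

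For example, take one selector after which "win" pays 1, with all success probabilities $1/2$. Suppose an algorithm guarantees some $R<t/8$ at some time $t$. Apply the lemma to each exit, with $\eta=1/8$, $\gamma=\infty$ and $G$ the policies that choose it. This gives $\mathbb EN_{\rm lib}(t)\ge M/2$, the $\Omega(HSA)$ bound for sublinear regret.

### E.2 Proof of Theorem 4.3

**The instance.** Put two selectors in series, and call the exits of the first one *gates*. Gate $j$ succeeds with probability $p_j$ and pays $1-p_j/2-g_j$. In layer $2D+1$, "win" serves as the root of the second selector, while "lose" persists to the end. Exit $i$ of the second selector succeeds with probability $q_i$, and "win" pays 1 in layer $4D+1$.

A policy has *type* $(j,i)$ if it chooses gate $j$ and exit $i$. Its value is
$$1-g_j+p_j(q_i-1/2).$$
In the instance $\mathcal M$, all $q_i$ equal $1/2$. Later gates will be cheaper but less likely to succeed, so that at each time scale only one gate is useful.

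**The parameters.** Set $p_1=g_0=1$ and $p_M=g_M=0$. For $j=1,\dots,M-1$ in turn, choose a time $t_j$ and put
$$R_j=R(t_j),\qquad g_j=4R_j/t_j,\qquad \eta_j=2g_j/p_j.$$
Since $R\ge1$ and $\liminf R(t)^3/t^2=0$, we can choose $t_j$ so that
$$\eta_j\le g_{j-1},\qquad \eta_j^2(R_j/g_{j-1}+1)\le1/32.\tag{5}$$
If $j+1<M$, set $p_{j+1}=\min\{p_j/4,1/t_j\}$. We have $g_j=p_j\eta_j/2\le g_{j-1}/2$. So all rewards lie in $[0,1]$, and a policy with gate $j$ has $\Delta=g_j$.

**Each type is deployed with probability at least $1/2$.** Fix $j<M$ and an exit $i$. Let $G$ be the set of policies of type $(j,i)$, and obtain $\mathcal M'$ by raising $q_i$ by $\eta_j$. In $\mathcal M'$, type $(j,i)$ has value $1+g_j$. The other types $(j',i')$ fall into three cases.

- If $i'\neq i$, the value in $\mathcal M'$ is at most 1, and exit $i$ is never visited.
- If $i'=i$ and $j'<j$, the value in $\mathcal M'$ is at most $1-g_{j-1}+\eta_j\le1$, and $\Delta/g_{j-1}\ge1$.
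- If $i'=i$ and $j'>j$, the value in $\mathcal M'$ is at most $1+p_j\eta_j/4=1+g_j/2$, and exit $i$ is visited with probability $p_{j'}\le1/t_j$.

In each case $\Delta'\ge g_j/2>R_j/t_j$. Together with (5), this verifies Lemma E.1 with $t=t_j$ and $\gamma=g_{j-1}$. The instance $\mathcal M$ is the same for all $(j,i)$, and different types are disjoint. Hence
$$\mathbb E_{\mathcal M}N_{\rm lib}(\infty)\ge M(M-1)/2\ge M^2/4\ge(n/96)^2.\qquad∎$$

### E.3 Proof of Theorem 5.2

**Lemma E.2.** Let $1\le J\le B-1$ and $1=t_0\le t_1\le\dots\le t_J$. Suppose that for each $j\in[J]$ an algorithm guarantees $R_j\ge\sqrt{t_j}$ at time $t_j$, and that
$$t_j^2\ge2^{11}SR_j^3\sqrt{t_{j-1}}.\tag{6}$$
Then $\mathbb EN_{\rm lib}(t_J)\ge MJ/8$ on some MDP.

*Proof.* We hide a string of bits that the learner can discover only one at a time. Each discovery makes about half of its current policies obsolete.

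**The instances.** Start with a selector whose exits all succeed with probability $1/2$. In layers $2D+1,2D+3,\dots,4D+1$, "win" pays 1, and every triple leads to a uniformly random state. Each of the $DS$ nodes in layers $2D+2,2D+4,\dots,4D$ is therefore visited with probability $1/S$. At such a node $x$, action $a$ leads to "win" with probability $q(x,a)$, and otherwise to "lose".

The lowest $\lfloor\log_2A\rfloor$ binary digits of a policy's actions at these nodes form $B$ bits, which can take any pattern. Number $J+1$ of them as $b_1(\pi),\dots,b_{J+1}(\pi)$. Let $\epsilon_j=1/(8\sqrt{t_{j-1}})$. For $\sigma\in\{0,1\}^{J+1}$, define $\mathcal M_\sigma$ by setting $q(x,a)$ to $1/2$ minus the sum of $\epsilon_j$ over the numbered bits $j$ at $x$ on which $a$ disagrees with $\sigma_j$.

From (6) and $R_j\ge\sqrt{t_j}$,
$$\sqrt{t_j}\ge t_j/R_j\ge2^{11}S\sqrt{t_{j-1}}.\tag{7}$$
So $\epsilon_{j+1}\le\epsilon_j/2$ and $q(x,a)\in[1/4,1/2]$. In $\mathcal M_\sigma$,
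$$\Delta(\pi)=\frac1S\sum_j\epsilon_j\mathbf 1\{b_j(\pi)\ne\sigma_j\}.$$

**Each exit is tried with the first $j$ bits correct.** Fix $j\in[J]$ and an exit $i$. Let $G$ be the set of policies that choose $i$ and agree with $\sigma$ on bits $1,\dots,j$. We apply Lemma E.1 with $t=t_j$, $\eta=2R_j/t_j$ and $\gamma=\epsilon_j/S$.

A policy outside $G$ either avoids exit $i$ or has $\Delta\ge\gamma$, which gives condition 2. It also has $\Delta'\ge\min\{\eta,\gamma\}$, which exceeds $R_j/t_j$ by (7). Finally, by (6),
$$\eta^2(R_j/\gamma+1)\le36SR_j^3\sqrt{t_{j-1}}/t_j^2\le1/32.$$
So in $\mathcal M_\sigma$, some policy from $G$ is deployed by time $t_j$ with probability at least $1/2$.

**The next bit is a guess.** Let $\sigma^0,\sigma^1$ differ only in bit $j+1$, where they equal 0 and 1. They define the same set $G$. Their MDPs differ at one node, by $\epsilon_{j+1}$ in probabilities that lie in $[1/4,1/2]$. The KL divergence over $t_j$ episodes is thus at most $\frac{16}3t_j\epsilon_{j+1}^2=\frac1{12}$, and the total variation distance is below $1/4$.

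Let $E_b$ be the event that a policy from $G$ is deployed by time $t_j$ and that the first such policy has $b_{j+1}=b$. Then
$$\mathbb P_{\sigma^0}[E_1]+\mathbb P_{\sigma^1}[E_0]\ge\mathbb P_{\sigma^0}[E_0\cup E_1]-1/4\ge1/4.$$
Now draw $\sigma$ uniformly. With probability at least $1/8$, the algorithm deploys by time $t_j$ a policy that chooses exit $i$ and first disagrees with $\sigma$ at bit $j+1$. For each $\sigma$, these $MJ$ classes of policies are disjoint. So the expected library size, averaged over $\sigma$, is at least $MJ/8$. ∎

To prove Theorem 5.2, let $J$ be the minimum in its statement. There is nothing to prove if $J\le0$.

For (a), put $v_j=K^{8^{-j}}$, $t_j=\lceil K/v_j\rceil\le K$ and $R_j=\Gamma\sqrt K$. Regret is nondecreasing in time, so the algorithm guarantees $R_j$ at time $t_j$. We have $t_j^2\ge K^2v_j^{-2}$ and $\sqrt{t_{j-1}}\le\sqrt{2K}\,v_j^{-4}$. Hence (6) holds whenever $v_j\ge64S\Gamma^2$, which is the case for $j\le J$.

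For (b), put $t_j=\lceil2^{11}S\Gamma^3\rceil^{2j}\le K$ and $R_j=\Gamma\sqrt{t_j}$. These satisfy (6).

In both cases, Lemma E.2 and $M\ge n/48$ give the stated bound. ∎
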